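# Exact Rates for Computing the Distributions of Economic Models via Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The look-ahead estimator computes the density of a Markov state variable by averaging transition densities over simulated data. We find the order of its $L_1$ error. For every nondegenerate, geometrically ergodic model with a transition density, the mean error from one stationary path is, at all sample sizes, within model-dependent constant factors of an explicit integral $R(n)$. Independent draws from the stationary distribution give the same order. From any initial condition, the almost sure error has exact upper order $R(n)+(n^{-1}\log\log n)^{1/2}$. No continuity, boundedness, moment or reversibility condition is imposed. Corresponding results hold for time $T$ densities without ergodicity. We also bound the mean error for every positive Harris model with a transition density, and show that the comparison with independent sampling can fail under subgeometric mixing.

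## 1. Introduction

The predictions of a stochastic dynamic model are usually statements about a distribution, such as that of wealth across households or of capital in the long run. These distributions rarely have closed forms. A researcher who computes one by simulation needs to know how the error depends on the number of draws.

We answer this question for the look-ahead estimator of Glynn and Henderson (2001). Stachurski (2005) proved that its $L_1$ error tends to zero almost surely: always for time $T$ densities, and under recurrence and continuity assumptions for stationary densities. For time $T$ densities he also obtained the mean rate $n^{-1/2}$, given either a continuous kernel on a compact set or additive shocks with Gaussian tails.

Here these conclusions are sharpened to exact rates. Our main result concerns the stationary density of a nondegenerate, geometrically ergodic model. It shows that serial dependence in the simulated path changes the mean $L_1$ error by at most a constant factor, whether the rate is $n^{-1/2}$ or slower. The rate is an explicit functional of the one-step kernel and the stationary distribution, and it also determines the almost sure behavior of the error.

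## 2. Formulation of the Problem

Suppose that the state of the economy is a Markov chain $(X_t)$, and that $X_t$ has conditional density $p_t(X_{t-1},\cdot)$.

**2.1. Marginal Distributions.** Let $X_{T-1}^1,X_{T-1}^2,\ldots$ be independent copies of $X_{T-1}$. The $T$-step look-ahead estimator (TSLA) of the density $\varphi_T$ of $X_T$ is

$$\varphi_T^n(y):=\frac1n\sum_{i=1}^n p_T(X_{T-1}^i,y).$$

Because the summands are independent, much is known. Its mean $L_1$ error is the quantity studied in information theory under the name of soft covering (see Yassaee, 2019). For Gaussian kernels, Goldfeld and Kato (2020) give a necessary and sufficient condition for the rate $n^{-1/2}$. Two-sided estimates of the kind we use are classical for independent sums (see Johnson and Schechtman, 1989). We treat the TSLA as a special case, and claim novelty mainly for the dependent problem.

**2.2. Stationary Distributions.** When $p_t=p$ for all $t$, the stationary density $\varphi_\infty$ is estimated from a single path. The stationary distribution look-ahead estimator (SDLA) is

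$$\varphi_\infty^n(y):=\frac1n\sum_{t=1}^n p(X_t,y).$$

Stachurski and Martin (2008) prove asymptotic normality in $L_2$ for $V$-uniformly ergodic models with suitably square integrable kernels. Braun, Li and Stachurski (2012) establish $L_1$ consistency and $L_2$ normality for a wider class of estimators. An $L_2$ rate, however, need not carry over to $L_1$ (Example 6.1), and it is $L_1$ that controls errors in probabilities.

Related results are available for discrete chains. Levental (1990) characterizes the uniform central limit theorem for the empirical distribution, and Paulin (2015) bounds its total variation error using a spectral gap. Azaïs, Henry and Péchoux (2026) compare mean squared errors of look-ahead estimators under uniform ergodicity. For limit theorems in $L_1$ under projective conditions, see Cuny (2014).

Given an $L_2$ spectral gap, one can compare the SDLA with independent sampling separately at each $y$. But geometrically ergodic chains need not have such a gap (Kontoyiannis and Meyn, 2012), and their square integrable functionals need not obey the central limit theorem (Häggström, 2005). Indeed, the comparison is false if $p$ is replaced in the estimator by an unrelated kernel (Proposition 6.1).

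Our proof uses the fact that the kernel being averaged also drives the chain. We split each transition at the quartiles of the next value of a Lyapunov function. The central part is controlled by counting level crossings. The outer part has mass at most one half, and its error is a martingale plus at most half of the total error, up to a bounded term. To our knowledge this decomposition is new. The other tools are standard: Poisson's equation, regeneration, symmetrization and concentration.

## 3. The General Model

Let $S$ be a Polish space with a $\sigma$-finite Borel measure $\mu$. We write $dy$ for $\mu(dy)$ and $\|\cdot\|$ for the norm of $L_1(\mu)$. Each $p_t$ is a *density kernel*: it is jointly measurable and nonnegative, and $\int p_t(x,y)\,dy=1$ for every $x$.

In the time homogeneous case, $P$ is the transition operator, $\pi(dx)=\varphi_\infty(x)\,dx$ is the stationary distribution, and $X_\infty\sim\pi$. Subscripts on $\mathbb P$ and $\mathbb E$ give the initial condition. Set

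$$F_T(y):=p_T(X_{T-1},y)\quad(T\in\mathbb N),\qquad F_\infty(y):=p(X_\infty,y),$$

so that $\mathbb EF_T(y)=\varphi_T(y)$. The model is *nondegenerate at $T$* if $\mathbb E\|F_T-\varphi_T\|>0$. This excludes only the case where one draw already gives the exact answer.

For an integrable random variable $F\ge0$ and $s>0$, define

$$r(F,s):=\inf_{\lambda\ge0}\Big\{\mathbb E(F-\lambda)_++s^{-1/2}\big(\mathbb E(F\wedge\lambda)^2\big)^{1/2}\Big\},$$

and put $r(F,0):=\mathbb EF$. This is a form of the $K$-functional between $L_1$ and $L_2$. Our rate is

$$R_T(n):=\int r(F_T(y),n)\,dy,\qquad T\in\mathbb N\cup\{\infty\}.$$

Directly from the definition, $r$ increases with $F$, decreases with $s$, and satisfies

$$r(F,s)\le\min\{\mathbb EF,(\mathbb EF^2/s)^{1/2}\},\qquad r(F,s)\ge s^{-1/2}\,\mathbb EF\quad(s\ge1).\tag{1}$$

As $s\to\infty$ we have $r(F,s)\downarrow0$ and $\sqrt s\,r(F,s)\uparrow(\mathbb EF^2)^{1/2}$. For the last limit, note that the first term in the infimum forces $\lambda$ above any fixed number smaller than $\operatorname{ess\,sup}F$. Dominated and monotone convergence now give

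$$n^{-1/2}\le R_T(n)\downarrow0,\qquad \sqrt n\,R_T(n)\uparrow J_T:=\int\big(\mathbb EF_T(y)^2\big)^{1/2}dy\in[1,\infty].\tag{2}$$

We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants, which may depend on the model. Let $\ell_n:=(n^{-1}\log\log n)^{1/2}$.

## 4. Almost Sure Global Convergence

**Theorem 4.1.** *Let $T\in\mathbb N$ and let the model be nondegenerate at $T$. Then $\mathbb E\|\varphi_T^n-\varphi_T\|\asymp R_T(n)$. Moreover:*

*(i) There is a constant $\Gamma\in(0,\infty)$ such that, with probability one,*

$$\limsup_{n\to\infty}\frac{\|\varphi_T^n-\varphi_T\|}{R_T(n)+\ell_n}=\Gamma .$$

*(ii) If $R_T(n)/\ell_n\to\infty$, then $\|\varphi_T^n-\varphi_T\|\big/\mathbb E\|\varphi_T^n-\varphi_T\|\to1$ with probability one.*

By (2), the mean rate is $n^{-1/2}$ exactly when $J_T<\infty$. Theorems 4.1, 5.1 and 5.2 of Stachurski (2005) follow, since the proofs of the last two verify that $J_T<\infty$. Part (ii) parallels the relative stability of kernel estimators (Devroye, 1988).

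For the SDLA we use the terminology of Meyn and Tweedie (1993).

**Assumption 4.1.** The model is time homogeneous and positive Harris.

Such a chain always has a *small set*. By this we mean a set $C$ with $\pi(C)>0$, together with $m\in\mathbb N$, $\varepsilon\in(0,1]$ and a distribution $\nu$ with $\nu(C)=1$, such that

$$P^m(x,\cdot)\ge\varepsilon\nu,\qquad x\in C.\tag{3}$$

See Meyn and Tweedie (1993, Section 5.2). Fix such a set, and let $\tau:=\min\{t\ge1:X_t\in C\}$.

**Assumption 4.2.** The chain is aperiodic, and $PV\le\rho V+b\mathbb 1_C$ for some measurable $V\colon S\to[1,\infty)$, some $\rho\in(0,1)$ and some $b<\infty$.

This is what we mean by geometric ergodicity. For a suitable $C$, and after removal of a null set, it is equivalent to the other usual definitions (Meyn and Tweedie, 1993, Theorem 15.0.1).

**Theorem 4.2.** *Let Assumptions 4.1 and 4.2 hold, and let the model be nondegenerate at $\infty$. Then, from every initial condition, (i) and (ii) of Theorem 4.1 hold for the SDLA, with $T=\infty$ and with the expectation in (ii) taken under $\mathbb P_\pi$.*

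## 5. Rates of Convergence in Mean

Let $U\colon S\to[0,\infty]$ be measurable. Step $t$ *crosses* level $v$ if $v$ lies between $U(X_t)$ and $U(X_{t+1})$, endpoints included. A Borel function $\kappa\colon[0,\infty]\to[1,\infty]$ is a *crossing bound* for $U$ if

$$\mathbb E_x\,\#\{0\le t<\tau:\text{step }t\text{ crosses }v\}\le\kappa(v)\qquad\text{for all }x\text{ and }v.$$

**Theorem 5.1.** *Let Assumption 4.1 hold, and let $\kappa$ be a crossing bound for $U$. Then, for every $n$,*

$$\mathbb E_\pi\|\varphi_\infty^n-\varphi_\infty\|\le\frac{300\,m^2}{\varepsilon}\int r\Big(F_\infty(y),\frac n{\kappa(U(y))}\Big)dy.\tag{4}$$

*If the chain is also aperiodic and nondegenerate at $\infty$, then there is a $c>0$ such that, for every $n$,*

$$\mathbb E_\pi\|\varphi_\infty^n-\varphi_\infty\|\ge c\,R_\infty(n).\tag{5}$$

Thus $n/\kappa(U(y))$ acts as an effective sample size at $y$. One choice of $U$ is always available.

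**Corollary 5.1.** *Under Assumption 4.1 alone, (4) holds with $1+\mathbb E_y\tau$ in place of $\kappa(U(y))$, and this bound tends to zero.*

The two sides of Theorem 5.1 match when $\kappa$ is bounded. A sufficient condition is that the chain has a fixed chance of reaching $C$ while staying below its starting level.

**Assumption 5.1.** For some $U$ and some $\theta>0$,

$$\mathbb P_x\{U(X_t)<U(x)\text{ for all }1\le t\le\tau\}\ge\theta,\qquad x\notin C.$$

**Theorem 5.2.** *Let Assumption 4.1 hold.*

*(a) Under Assumption 5.1, for every $n$,*

$$\mathbb E_\pi\|\varphi_\infty^n-\varphi_\infty\|\le\frac{700\,m^2}{\varepsilon\sqrt\theta}\,R_\infty(n).$$

*If the chain is also aperiodic and nondegenerate at $\infty$, then $\mathbb E_\pi\|\varphi_\infty^n-\varphi_\infty\|\asymp R_\infty(n)$. In that case the rate is $O(n^{-1/2})$ if and only if $J_\infty<\infty$.*

*(b) Assumption 4.2 implies Assumption 5.1, with $U=V$ and $\theta=1-\rho$. Under Assumption 4.2, starting from a fixed state rather than from $\pi$ changes the mean error by $O(n^{-1}\log n)$.*

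Theorem 4.1 with $T=1$ and $X_0\sim\pi$ shows that independent draws from $\pi$ also give a mean error of order $R_\infty(n)$. Hence, **for every nondegenerate, geometrically ergodic model, one simulated path is as accurate as exact independent sampling, up to constant factors.**

The constants have not been optimized. Without Assumption 5.1, the bounds (4) and (5) need not have the same order.

## 6. Examples and Applications

**Example 6.1.** On $S=\mathbb R^d$, let $X_t=g(X_{t-1})+W_t$, where $g$ is measurable and $|g(x)|\le\alpha|x|+L$ for some $\alpha\in(0,1)$. Let the shocks be IID with a bounded, continuous, positive density $\psi$, and let $\mathbb P\{|W_t|>z\}=O(z^{-a})$ for some $a>0$. Stable threshold autoregressions with heavy-tailed shocks have this form.

Balls are small with $m=1$, and Assumptions 4.1 and 4.2 hold with $V(x)=1+|x|^s$ for $0<s<a\wedge1$. The variable $|X_\infty|$ is stochastically dominated by $\sum_{j\ge0}\alpha^j(L+|W_j|)$. A union bound over the events $\{|W_j|>z\alpha^{-j/2}\}$ then gives $\mathbb P\{|X_\infty|>z\}=O(z^{-a})$.

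Since $\mathbb EF_\infty(y)^2\le\varphi_\infty(y)\sup\psi$, we can apply (1) and the Cauchy–Schwarz inequality on dyadic annuli. This bounds $R_\infty(n)$ by a constant times

$$\sum_{j\ge0}\min\{2^{-ja},\,n^{-1/2}2^{j(d-a)/2}\}\asymp\begin{cases}n^{-1/2}&a>d,\\ n^{-1/2}\log(1+n)&a=d,\\ n^{-a/(a+d)}&a<d.\end{cases}$$

These rates are exact if $g(x)=\alpha x$ and $\psi(z)\ge c(1+|z|)^{-a-d}$. In that case $\varphi_\infty$ obeys a lower bound of the same form. So $F_\infty(y)$ exceeds a fixed positive constant on the event $E=\{|\alpha X_\infty-y|\le1\}$, which has probability $q\ge c'(1+|y|)^{-a-d}$. Integrating $r(\mathbb 1_E,n)=\min\{q,\sqrt{q/n}\}$ over $y$ gives the matching lower bound.

For this linear model with $a\le d$, Theorem 4.2 shows that the same orders hold almost surely for all large $n$. The $L_2$ error is nevertheless $O_P(n^{-1/2})$ for every $a$, by Stachurski and Martin (2008).

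**Example 6.2.** Consider the storage model $X_t=\max\{X_{t-1}+W_t,0\}$. Let the shocks be IID and integrable, with a bounded density $\psi$, with $\mathbb EW_t<0$, and with $\mathbb P\{W_t>0\}>0$. Let $\mu$ be Lebesgue measure plus a unit mass at zero. The chain is aperiodic, positive Harris and nondegenerate, but it is not geometrically ergodic when $W_t$ has a Pareto right tail.

Assumption 5.1 still holds. Take $C=\{0\}$, $U(x)=x$ and

$$\theta=\mathbb P\{W_1+\cdots+W_t<0\text{ for all }t\ge1\}>0.$$

Hence the stationary mean error has order $R_\infty(n)$. If $\mathbb E(W_t)_+^q<\infty$ for some $q>2$, then $X_\infty$ has a moment of order $q-1>1$ (Kiefer and Wolfowitz, 1956). Then $\int\sqrt{\varphi_\infty}<\infty$, so $J_\infty<\infty$ and the rate is $n^{-1/2}$.

The last result shows that geometric ergodicity cannot be replaced by any subgeometric moment of the return time. It also shows that the look-ahead structure is essential.

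**Proposition 6.1.** *(a) Let $h\colon\mathbb N\to[1,\infty)$ satisfy $t^{-1}\log h(t)\to0$. There is an aperiodic positive Harris chain on a countable space, with $C=\{0\}$, such that $\mathbb E_0h(\tau)<\infty$ and $J_\infty<\infty$, and yet $\sqrt n\,\mathbb E_\pi\|\varphi_\infty^n-\varphi_\infty\|\to\infty$.*

*(b) There are a chain satisfying Assumptions 4.1 and 4.2 and a second density kernel $q$ with the following property. The mean $L_1$ error of $n^{-1}\sum_{t=1}^nq(X_t,\cdot)$, as an estimator of $\mathbb Eq(X_\infty,\cdot)$, is $O(n^{-1/2})$ for independent draws from $\pi$, but not for the stationary chain.*

## 7. Proofs

We drop the subscript $\infty$, and the chain is stationary unless another initial condition is shown. Let $\|\cdot\|_2$ be the norm of $L_2(\pi)$, and set

$$H:=\frac{m^2}\varepsilon,\qquad\gamma:=\pi(C),\qquad\Delta_n:=\sum_{t=1}^n\big(p(X_t,\cdot)-\varphi\big),\qquad D_n:=\mathbb E\|\Delta_n\|.$$

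The letters $c$ and $K$ denote positive constants that do not depend on $n$ and may change from line to line.

Two facts about positive Harris chains are used (Meyn and Tweedie, 1993, Section 10.4). First, if $\pi(A)>0$, then the restriction of $\pi$ to $A$ is invariant for the kernel $P_A$ of the chain observed at its visits to $A$. Second, Kac's formula holds: for $f\ge0$,

$$\pi(\mathbb 1_C\,Gf)=\pi(f),\qquad\text{where }Gf(x):=\mathbb E_x\sum_{t=0}^{\tau-1}f(X_t).\tag{6}$$

### 7.1. The upper bound

Let $t_1<t_2<\cdots$ be the times $t\ge1$ with $X_t\in C$. Put $\xi_i:=X_{t_i}$, $N:=\#\{i:t_i\le n\}$ and $L_n:=N/\gamma$. By stationarity, $\mathbb EL_n=n$ and

$$\mathbb E\sum_{i\le N}f(\xi_i)=n\,\pi(\mathbb 1_Cf),\qquad f\ge0.\tag{7}$$

**Lemma 7.1.** *If $g\in L_2(\pi)$ vanishes off $C$ and $\pi(g)=0$, then*

$$\Big(\mathbb E\Big[\sum_{t=1}^ng(X_t)\Big]^2\Big)^{1/2}\le6H\sqrt n\,\|g\|_2 .$$

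*Proof.* We work on $C$, with the restriction of $\pi$. If $X_m\in C$, then $m$ is one of the first $m$ return times. So (3) gives

$$\bar P:=\frac1m\sum_{j=1}^mP_C^j\ge\delta\nu,\qquad\delta:=\varepsilon/m.$$

Write $\bar P=\delta\nu+P'$, where $P'$ has total mass $1-\delta$. If $f$ has mean zero, so does $\bar Pf$, and hence

$$\|\bar Pf\|_2^2\le\|\bar Pf-\delta\nu(f)\|_2^2=\|P'f\|_2^2\le(1-\delta)\,\pi(P'f^2)\le(1-\delta)\|f\|_2^2.$$

Thus $I-\bar P$ is invertible on mean zero functions, and its inverse has norm at most $2/\delta$. Also $I-\bar P=(I-P_C)B$, where $B:=m^{-1}\sum_{j=1}^m\sum_{i=0}^{j-1}P_C^i$ has norm at most $m$. Therefore $u:=B(I-\bar P)^{-1}g$ satisfies $u-P_Cu=g$ and $\|u\|_2\le2H\|g\|_2$. Now

$$\sum_{i\le N}g(\xi_i)=\sum_{i\le N}\big[u(\xi_{i+1})-P_Cu(\xi_i)\big]+u(\xi_1)\mathbb 1_{\{N\ge1\}}-u(\xi_{N+1})\mathbb 1_{\{N\ge1\}}.$$

The event $\{i\le N\}$ is known at time $t_i$, so the first term on the right is a sum of martingale differences. The squares of the other two terms are at most $\sum_{i\le N}u(\xi_i)^2$ and $\sum_{i\le N}u(\xi_{i+1})^2$. By (7) and invariance, each of the three terms has second moment at most $n\|u\|_2^2$. ∎

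**Lemma 7.2.** *Suppose that $G\mathbb 1_A\le\kappa_0$ on $S$, where $1\le\kappa_0<\infty$. If $f\in L_2(\pi)$ is nonnegative and vanishes off $A$, then*

$$\mathbb E\Big|\sum_{t=1}^nf(X_t)-L_n\pi(f)\Big|\le36H\sqrt{n\kappa_0}\,\|f\|_2 .$$

*Proof.* We may assume that $\pi(A)>0$. For $x\in A$, let $Q(x,\cdot)$ be the law of the state at the next visit to $A$, restricted to the event that this visit occurs strictly before $\tau$. Then $Q\le P_A$, and $Gf=\sum_{i\ge0}Q^if$ on $A$.

The inequality $(Q^if)^2\le Q^i1\cdot Q^i(f^2)$ shows that the operator norm of $Q^i$ on $L_2(A,\pi)$ is at most $(\sup Q^i1)^{1/2}\le1$. The sequence $Q^i1(x)$ is nonincreasing, with sum at most $\kappa_0$. For $j=\lfloor4\kappa_0\rfloor$ we therefore have $Q^j1\le1/4$, and $Q^j$ has norm at most $1/2$. Hence $\sum_iQ^i$ has norm at most $2j\le8\kappa_0$, and

$$\beta^2:=2n\,\pi(f\,Gf)\le16\,n\kappa_0\|f\|_2^2.\tag{8}$$

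Let $Y:=\sum_{t=0}^{\tau-1}f(X_t)$. Expanding the square and using the Markov property gives $\mathbb E_xY^2\le2G(f\,Gf)(x)$. So, by (6),

$$n\int_C\mathbb E_xY^2\,\pi(dx)\le\beta^2.\tag{9}$$

Put $Y_i:=\sum_{t_i\le t<t_{i+1}}f(X_t)$ and $Y_0:=\sum_{1\le t\le n,\ t<\tau}f(X_t)$. Then

$$\sum_{t=1}^nf(X_t)=Y_0-Y^++\sum_{i\le N}\big[Y_i-Gf(\xi_i)\big]+\sum_{i\le N}Gf(\xi_i),$$

where $Y^+$ is the part of $Y_N$ collected after time $n$, and $Y^+=0$ if $N=0$.

Each of the first three terms has second moment at most $\beta^2$. For $Y_0$, expanding the square gives $\mathbb EY_0^2\le2\sum_{t=1}^n\mathbb E(f\,Gf)(X_t)=\beta^2$. For $Y^+$, use $(Y^+)^2\le\sum_{1\le i\le N}Y_i^2$ with (7) and (9). The third term is a sum of martingale differences, and (7) and (9) apply again.

Finally, let $g:=\mathbb 1_C(Gf-\pi(f)/\gamma)$. By (6), $\pi(g)=0$. By (9), $n\|g\|_2^2\le n\|\mathbb 1_CGf\|_2^2\le\beta^2$. The fourth term equals $L_n\pi(f)+\sum_{t=1}^ng(X_t)$. Lemma 7.1 now bounds the mean in question by $3\beta+6H\beta\le9H\beta$, and (8) completes the proof. ∎

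*Proof of (4).* For each level $v$, define

$$A_v:=\big\{x:\ P(x,\{U\le v\})\ge\tfrac14\ \text{ and }\ P(x,\{U\ge v\})\ge\tfrac14\big\}.$$

A step taken from $x\in A_v$ crosses $v$ with probability at least $1/4$, on whichever side of $v$ the value $U(x)$ lies. Hence

$$G\mathbb 1_{A_v}\le4\kappa(v).\tag{10}$$

Split the kernel into central and outer parts, both jointly measurable:

$$p_{\rm c}(x,y):=p(x,y)\,\mathbb 1\{x\in A_{U(y)}\},\qquad p_{\rm o}:=p-p_{\rm c}.$$

Fix $x$. The levels $v$ with $P(x,\{U\le v\})<1/4$ form an initial interval, and $U(X_1)$ falls in it with $\mathbb P_x$-probability at most $1/4$. The same holds at the upper end. Therefore

$$\int p_{\rm o}(x,y)\,dy\le\tfrac12\qquad\text{for every }x.\tag{11}$$

Define

$$Z:=\sum_{t=1}^np(X_t,\cdot)-L_n\varphi,\qquad Z':=\sum_{t=1}^np(X_{t-1},\cdot)-L_n\varphi.$$

Both have bounded norm for fixed $n$, and $\|Z-Z'\|\le2$. Write $f_y:=p_{\rm c}(\cdot,y)$ and $g_y:=p_{\rm o}(\cdot,y)$. Since $\varphi(y)=\pi(f_y)+\pi(g_y)$, we have, almost everywhere,

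$$Z(y)=\Big[\sum_{t=1}^nf_y(X_t)-L_n\pi(f_y)\Big]+\sum_{t=1}^n\big[g_y(X_t)-Pg_y(X_{t-1})\big]+\int Z'(z)\,p_{\rm o}(z,y)\,dz.\tag{12}$$

Put $r_y:=r(F(y),n/\kappa(U(y)))$. We bound the three terms of (12) in turn.

For the first term, write $f_y=(f_y-\lambda)_++f_y\wedge\lambda$. The first piece contributes at most $2n\,\pi((f_y-\lambda)_+)$ to the mean absolute value. The second piece vanishes off $A_{U(y)}$. By (10) and Lemma 7.2, it contributes at most $72H\sqrt{n\kappa(U(y))}\,\|f_y\wedge\lambda\|_2$. Using $f_y\le p(\cdot,y)$ and minimizing over $\lambda$ gives the bound $72Hn\,r_y$. If $\kappa(U(y))=\infty$, the same bound follows by taking $\lambda=0$.

For the second term, truncate $g_y$ in the same way. Orthogonality of martingale differences gives the bound $2n\,\pi((g_y-\lambda)_+)+\sqrt n\,\|g_y\wedge\lambda\|_2$. Minimizing over $\lambda$ gives at most $2n\,r(F(y),n)\le2n\,r_y$.

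By (11), the third term has $L_1$ norm at most $\|Z'\|/2\le\|Z\|/2+1$.

Integrating over $y$, we obtain

$$\mathbb E\|Z\|\le74Hn\int r_y\,dy+\tfrac12\mathbb E\|Z\|+1,$$

and so $\mathbb E\|Z\|\le148Hn\int r_y\,dy+2$.

Since $\int Z=n-L_n$, we have $\|\Delta_n\|\le\|Z\|+|L_n-n|\le2\|Z\|$. Also $n\int r_y\,dy\ge nR(n)\ge1$ by (2). Hence $D_n\le300Hn\int r_y\,dy$, which is (4). ∎

### 7.2. The lower bound

**Lemma 7.3.** *Let the chain be aperiodic and nondegenerate. Then $D_n\ge c\sqrt n$ for all $n$, and $\limsup\|\Delta_n\|/(n\ell_n)>0$ almost surely.*

*Proof.* By nondegeneracy, there is an $h$ with $|h|\le1$, $\pi(h)=0$ and $\|Ph\|_2>0$. Aperiodicity gives $\|P^jh\|_2\to0$. After replacing $h$ by a suitable $P^jh$, we may therefore assume that $\|Ph\|_2>\|P^2h\|_2$. The martingale

$$M_n:=\sum_{t=1}^n\big[Ph(X_t)-P^2h(X_{t-1})\big]$$

then has bounded, stationary, ergodic increments with positive variance. Since

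$$\int\Delta_n(y)\,(h-Ph)(y)\,dy=\sum_{t=1}^n(Ph-P^2h)(X_t),$$

we have $|M_n|\le2\|\Delta_n\|+2$.

Such a martingale obeys the central limit theorem (Billingsley, 1961) and the law of the iterated logarithm (Stout, 1970). These give $\liminf D_n/\sqrt n>0$ and the almost sure claim. Finally, $D_{jn}\le jD_n$ shows that no $D_n$ is zero. ∎

Let $\chi(z):=\min\{z,z^2\}$. This function is superadditive on $[0,\infty)$, and it dominates both $(z-1)_+$ and $(z\wedge1)^2$.

**Lemma 7.4.** *Let $Y_1,\ldots,Y_k$ be IID and nonnegative, with $s:=\mathbb E(\sum_iY_i^2)^{1/2}\in(0,\infty)$. Then $k\,\mathbb E\chi(Y_1/2s)\le2$.*

*Proof.* Put $\Sigma:=(\sum_iY_i^2)^{1/2}$. The event $\{(\sum_{j\ne i}Y_j^2)^{1/2}\le2s\}$ is independent of $Y_i$ and has probability at least $1/2$. On this event $\Sigma\le2\max\{2s,Y_i\}$, so that $Y_i^2/\Sigma\ge s\,\chi(Y_i/2s)$, with $0/0:=0$. Summing over $i$ and taking expectations gives $s\ge\frac12ks\,\mathbb E\chi(Y_1/2s)$. ∎

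We now use the splitting construction of Athreya and Ney (1978) and Nummelin (1978); see also Asmussen (2003, Section VII.3). A trial begins at the first visit to $C$ at or after the end of the preceding trial, and lasts $m$ steps. A trial begun at time $t$ is declared a success with probability $\varepsilon\,(d\nu/dP^m(X_t,\cdot))(X_{t+m})$.

Let $\sigma_0:=0$, let $\sigma_j$ be the end of the $j$-th successful trial, and put $\zeta_j:=X_{\sigma_j}$. The $j$-th *tour* is the path on $[\sigma_{j-1},\sigma_j)$. The construction has the following properties.

- **(R1)** For $j\ge1$, the state $\zeta_j$ has law $\nu$ and is independent of $\sigma_j$, and the strong Markov property holds at $\sigma_j$. Under $\mathbb P_\nu$, the $\zeta_j$ are IID. Given all of them, the tours are independent, and the law of tour $j$ depends only on $(\zeta_{j-1},\zeta_j)$.
- **(R2)** From any initial condition, the number of visits to $C$ before $\sigma_1$ is at most $m$ times a geometric variable with mean $1/\varepsilon$.
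- **(R3)** The mean $\bar\sigma:=\mathbb E_\nu\sigma_1$ is finite, and $\mathbb E_\nu\sum_{t<\sigma_1}f(X_t)=\bar\sigma\pi(f)$ for $f\ge0$.

Also $\pi=\pi P^m\ge\varepsilon\gamma\nu$. So $\mathbb E_\nu\le(\varepsilon\gamma)^{-1}\mathbb E_\pi$ on nonnegative functions of the path.

*Proof of (5).* Let $n\ge3\bar\sigma$, and put $k:=\lfloor n/3\bar\sigma\rfloor$, $n_0:=3k\bar\sigma$ and $\sigma:=\sigma_{3k}$. Define

$$\tilde\Delta:=\sum_{t=0}^{\sigma-1}p(X_t,\cdot)-n_0\varphi.$$

*Step 1: a lower bound for complete tours.* Work under $\mathbb P_\nu$, and fix $y$ with $0<\varphi(y)<\infty$. Let $f:=p(\cdot,y)$. For $1\le i\le k$, let $W_i$ be the sum of $f(X_t)$ over tours $3i-2$, $3i-1$ and $3i$. Let $Y_i\le W_i$ be the sum over the middle tour alone.

Set $\mathscr G:=\sigma(\zeta_0,\zeta_3,\zeta_6,\ldots)$ and $a_i:=\mathbb E_\nu[W_i\mid\mathscr G]$. By (R1), the $W_i$ are conditionally independent given $\mathscr G$, while the $Y_i$ are IID and independent of $\mathscr G$. Conditional centering and the Marcinkiewicz–Zygmund inequality give an absolute constant $c_0>0$ with

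$$\mathbb E_\nu|\tilde\Delta(y)|\ge\tfrac12\,\mathbb E_\nu\Big|\sum_i(W_i-a_i)\Big|\ge c_0\,\mathbb E_\nu\Big(\sum_i(W_i-a_i)^2\Big)^{1/2}.$$

Let $I_i:=\mathbb 1\{a_i\le6\bar\sigma\varphi(y)\}$. Since $\mathbb E_\nu a_i=3\bar\sigma\varphi(y)$, we have $\mathbb E_\nu I_i\ge1/2$. Moreover $|W_i-a_i|\ge(I_iY_i-6\bar\sigma\varphi(y))_+$. Apply the triangle inequality in $\mathbb R^k$, and then Jensen's inequality in $(I_i)$ with $(Y_i)$ held fixed. With $s:=\mathbb E_\nu(\sum_iY_i^2)^{1/2}$, the result is

$$\mathbb E_\nu|\tilde\Delta(y)|\ge c_0\big(s/2-6\bar\sigma\varphi(y)\sqrt k\big).$$

By (R3), superadditivity and Lemma 7.4,

$$\bar\sigma\,\pi(\chi(f/2s))\le\mathbb E_\nu\chi(Y_1/2s)\le2/k.$$

Taking $\lambda=2s$ in the definition of $r$ yields $r(F(y),k)\le2s(2+\sqrt2)/k\le8s/k$. Integrate over $y$, and use $R(k)\ge R(n)$ and $k\ge n/6\bar\sigma$. This gives

$$\mathbb E_\nu\|\tilde\Delta\|\ge c\,nR(n)-K\sqrt n.\tag{13}$$

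*Step 2: the duration of the tours.* Let $N(s,t)$ count the visits to $C$ during $[s,t)$. By (R1)–(R3), the counts in successive tours are stationary and $1$-dependent, with mean $\bar\sigma\gamma$ and finite variance. Hence

$$\mathbb E_\nu|N(0,\sigma)-n_0\gamma|\le K\sqrt n.$$

Next, $\sum_{t=1}^nP(X_t,C)-n\gamma=\int_C\Delta_n$, and $\sum_{t=1}^n[\mathbb 1_C(X_{t+1})-P(X_t,C)]$ is a martingale with bounded increments. Comparing $\mathbb E_\nu$ with $\mathbb E_\pi$, we get

$$\mathbb E_\nu|N(0,n)-n\gamma|\le K(D_n+\sqrt n).$$

Let $w(t):=\mathbb E_\nu N(0,t)$. Taking stationary expectations in $N(0,t)\le N(0,\sigma_1)+N(\sigma_1,\sigma_1+t)$ gives $w(t)\ge\gamma t-m/\varepsilon$. By (R1) and the last two displays,

$$\gamma\,\mathbb E_\nu(n-\sigma)_+-\frac m\varepsilon\le\mathbb E_\nu w\big((n-\sigma)_+\big)=\mathbb E_\nu\big(N(0,n)-N(0,\sigma)\big)_+\le K(D_n+\sqrt n).$$

Since $\mathbb E_\nu\sigma=n_0\le n$, it follows that

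$$\mathbb E_\nu|\sigma-n_0|=2\,\mathbb E_\nu(n_0-\sigma)_+\le K(D_n+\sqrt n).$$

*Step 3: conclusion.* Each summand $p(X_t,\cdot)$ has norm one, so

$$\|\tilde\Delta-\Delta_n\|\le|\sigma-n_0|+6\bar\sigma+2.$$

Step 2 therefore gives $\mathbb E_\nu\|\tilde\Delta\|\le K(D_n+\sqrt n)$. With (13) and Lemma 7.3, we obtain $nR(n)\le KD_n$. The finitely many $n<3\bar\sigma$ are also covered by Lemma 7.3, because $R\le1$. ∎

### 7.3. The remaining results

*Proof of Corollary 5.1.* Take $U(x):=\mathbb E_x\tau$, and let $s$ be the first $t\ge0$ with $U(X_t)\le v$. No step before step $s-1$ crosses $v$. The number of crossings before $\tau$ is therefore at most $1+(\tau-s)\mathbb 1_{\{s<\tau\}}$, and this has mean at most $1+v$.

By (6), $U<\infty$ almost everywhere on $C$. From such a point, the chain almost surely avoids $\{U=\infty\}$ before $\tau$. So (6) gives $\pi\{U=\infty\}=0$. The bound tends to zero by (1) and dominated convergence. ∎

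*Proof of Theorem 5.2.* (a) Fix $v$ and write $U_t:=U(X_t)$. Let $s_1$ be the first $t\ge1$ with $U_t\le v$. Recursively, let $s_i'$ be the first $t>s_i$ with $U_t\ge v$, and let $s_{i+1}$ be the first $t\ge s_i'$ with $U_t\le v$.

Among the steps in $[0,s_1)$, only $0$ and $s_1-1$ can cross $v$. Among those in $[s_i,s_{i+1})$, only $s_i$, $s_i'-1$ and $s_{i+1}-1$ can do so.

If $s_i<\tau$, then $X_{s_i}\notin C$. By Assumption 5.1, with conditional probability at least $\theta$ the chain then stays strictly below $v$ through time $\tau$, so that $s_{i+1}>\tau$. Thus $\mathbb E_x\#\{i:s_i<\tau\}\le1/\theta$. The expected number of crossings is at most $2+3/\theta$, and $\kappa\equiv5/\theta$ is a crossing bound.

Since $r(F,n/\kappa)\le\sqrt\kappa\,r(F,n)$ and $300\sqrt5<700$, the claims follow from Theorem 5.1 and (2).

(b) For $x\notin C$, the process $(V(X_{t\wedge\tau}))_{t\ge1}$ is a nonnegative supermartingale with initial mean at most $\rho V(x)$. By the maximal inequality, it reaches $V(x)$ with probability at most $\rho$. This is Assumption 5.1 with $\theta=1-\rho$.

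Shifting the path by $t$ periods changes $\|\Delta_n\|$ by at most $2t$, and $0\le\|\Delta_n\|\le2n$. Hence

$$\big|\mathbb E_x\|\Delta_n\|-D_n\big|\le2t+2n\sup_B|P^t(x,B)-\pi(B)|.$$

The supremum decays geometrically in $t$ (Meyn and Tweedie, 1993, Theorem 15.0.1). Taking $t$ to be a large multiple of $\log n$ proves the last claim. ∎

*Proof of Theorem 4.2.* We use Theorem 2 of Dedecker and Gouëzel (2015). For an aperiodic, geometrically ergodic chain it provides an $M<\infty$ with the following property. If $\Phi(X_1,\ldots,X_n)$ changes by at most $2$ when one argument is changed, then

$$\mathbb P_\pi\{|\Phi-\mathbb E\Phi|>z\}\le2e^{-z^2/(Mn)},\qquad z>0.\tag{14}$$

This applies to $\|\Delta_n\|$ and to $\Delta_n^*:=\max_{s\le n}\|\Delta_s\|$.

Put $\Lambda_n:=nR(n)$. By Theorem 5.2 and (2),

$$D_n\asymp\Lambda_n\ge\sqrt n,\qquad\Lambda_{2n}\le2\Lambda_n,\qquad\Lambda_s\le\sqrt{s/n}\,\Lambda_n\quad(s\le n).$$

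Suppose first that $n=2^J$. Every initial segment of $\{1,\ldots,n\}$ is a union of dyadic blocks, with at most one block of each length. By (14) and a union bound, the largest norm among the $2^{J-j}$ block sums of length $2^j$ has mean at most $D_{2^j}+K\sqrt{2^j(J-j+1)}$. Summing over $j\le J$ gives

$$\mathbb E\Delta_n^*\le K\Lambda_n.\tag{15}$$

Rounding up to a power of two extends (15) to all $n$.

Fix $\eta\in(0,1/2)$ and let $n_j:=\lceil(1+\eta)^j\rceil$. For large $j$ we have $n_{j+1}-n_j\le2\eta n_j$, and $\log\log n_j\sim\log j$. By (14), (15) and the Borel–Cantelli lemma, almost surely for all large $j$,

$$\big|\|\Delta_{n_j}\|-D_{n_j}\big|\le Kn_j\ell_{n_j},\qquad\max_{n_j\le n\le n_{j+1}}\|\Delta_n-\Delta_{n_j}\|\le K\sqrt\eta\,\Lambda_{n_j}+Kn_j\ell_{n_j}.$$

For $n$ in the same range, $|D_n-D_{n_j}|\le D_{n-n_j}\le K\sqrt\eta\,\Lambda_{n_j}$. Hence, almost surely for all large $n$,

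$$\big|\|\Delta_n\|-D_n\big|\le K\sqrt\eta\,\Lambda_n+Kn\ell_n,\tag{16}$$

where $K$ does not depend on $\eta$.

It follows that the upper limit in (i) is finite. Letting $\eta\downarrow0$ along a sequence proves (ii).

If $R(n)/\ell_n$ is bounded, the upper limit in (i) is positive by Lemma 7.3. Otherwise $R(n)/\ell_n\to\infty$ along a subsequence. On that subsequence, (16) with small $\eta$ gives $\|\Delta_n\|\ge D_n/2$ eventually, and the upper limit is again positive.

Shifting the path by one period changes $\|\Delta_n\|$ by at most $2$. So the upper limit in (i) and the event in (ii) are shift invariant. By ergodicity, the upper limit is $\mathbb P_\pi$-almost surely constant. Finally, the law of $X_t$ converges to $\pi$ in total variation from every initial condition. Shift invariant events therefore have the same probability under all initial conditions. ∎

*Proof of Theorem 4.1.* Let $\lambda_0$ be the law of $X_{T-1}$. On $S\times S$, with reference measure $\lambda_0\otimes\mu$, consider the density kernel

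$$\tilde p\big((x,y),(x',y')\big):=p_T(x,y').$$

Its stationary density is $(x',y')\mapsto\varphi_T(y')$, and the chain is exactly stationary after two steps from any point. So Assumptions 4.1 and 4.2 hold with $C=S\times S$, $m=2$, $\varepsilon=1$ and $V\equiv1$.

The first coordinates at times $1,2,\ldots$ are IID with law $\lambda_0$. Consequently, the $L_1$ error of the SDLA for this chain equals that of the TSLA. The chain is nondegenerate, and its rate $R_\infty$ equals $R_T$. Theorems 5.2 and 4.2 now apply. ∎

*Proof of Proposition 6.1.* Take weights $0<w_j\le j^{-4}$ for $j\ge2$, and let $N_j:=\lceil j^{-4}/w_j\rceil$. Then $j^{-4}\le w_jN_j\le2j^{-4}$. Let $\mu$ be counting measure.

From state $0$, the chain begins an excursion with label $y=(j,i)$, where $1\le i\le N_j$, with probability $w_j/N_j$. With the remaining probability it stays at $0$. An excursion with label $(j,i)$ lasts $\eta_j$ periods, where $\mathbb E\eta_j=j$, and is followed by a return to $0$.

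For (a), the excursion consists of the single state $y$, which is held with probability $1-1/j$ in each period. Then $\mathbb Eh(1+\eta_j)<\infty$. Choosing $w_j:=j^{-4}/\mathbb Eh(1+\eta_j)$ gives $\mathbb E_0h(\tau)<\infty$. Put $f_y:=p(\cdot,y)$.

For (b), the excursion passes through $(y,j),(y,j-1),\ldots,(y,1)$, and $w_j:=4^{-j}j^{-4}$. Assumption 4.2 holds with $C=\{0\}$, $V(y,l):=2^l$ and $V(0):=1$. Let $q(x,\cdot)$ be the unit mass at $(y,1)$ when $x$ has label $y$, and at $0$ when $x=0$. Put $f_y:=q(\cdot,(y,1))$.

In both cases $0\le f_y\le1$ and

$$e_y:=\pi(f_y)=\pi(\{0\})\,jw_j/N_j\le1/8.$$

Therefore

$$\sum_y\|f_y\|_2\le\sum_y\sqrt{e_y}\le\sum_j\sqrt{jw_jN_j}<\infty.$$

This gives $J_\infty<\infty$ in (a), and the rate $n^{-1/2}$ under independent sampling in (b).

On the other hand, $f_y\ge1/2$ throughout an excursion with label $y$. The sum of $f_y-e_y$ over the corresponding cycle from $0$ is then at least $\eta_j/2-(\eta_j+1)/8\ge\eta_j/4$. Since $\mathbb E_0\tau^2<\infty$, the regenerative central limit theorem applies to $f_y$. Its asymptotic variance $v_y$ is $\pi(\{0\})$ times the second moment of the cycle sum, so

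$$v_y\ge\pi(\{0\})\,\frac{j^2w_j}{16N_j}.$$

By Fatou's lemma, the lower limit of $\sqrt n$ times the mean $L_1$ error is at least

$$c\sum_y\sqrt{v_y}\ \ge\ c'\sum_jj\sqrt{w_jN_j}\ \ge\ c'\sum_j\frac1j=\infty.\qquad∎$$
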